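\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\loc}{\mathrm{loc}}

\title{Zero Groups of the Overlapping Group Lasso\\ Proximal Operator on Random Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The overlapping group Lasso is used because it sets whole groups of features exactly to zero. Which groups vanish is a global question: changing one input can make every zero disappear. We determine the zero pattern of the proximal operator when the groups form a sparse random $k$-uniform hypergraph with equal weights, the inputs are i.i.d.\ with a positive density and finite variance, and the $\ell_1$ parameter is positive and outside a countable set. The fraction of zero groups converges to a limit given by a recursion on a random tree, and the pattern is stable under all input perturbations of norm $o(\sqrt p)$, where $p$ is the number of features. Exchanging two limits in the same recursion gives the largest fraction of groups that a safe local screening rule can identify. A simple message passing rule attains it. For Gaussian inputs, $k\ge3$ and large mean degree, there is a range of parameters in which almost all groups are zero but local rules can certify almost none, and a positive fraction of all features enters the regularization path at a single knot.
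\end{abstract}

\section{Introduction}

The group Lasso~\cite{YL} and its extension to overlapping groups~\cite{JAB,ZRY} are tools for feature selection, so their main output is a pattern of exact zeros. For disjoint groups, the proximal operator decides each group by comparing one norm with a threshold. For overlapping groups there is no such test. Groups vanish collectively, and one nonzero group can force a long chain of others to be nonzero.

Liu and Ye~\cite{LY} asked how to identify as many zero groups as possible before the proximal problem is solved. They gave a peeling procedure, which found about $80\%$ of the zero groups in one of their experiments. Further sufficient conditions were developed in~\cite{BPL,LX}, and the experiments in~\cite{BPL} show that the simplest test deteriorates quickly as the overlap grows. Exact algorithms are available for nested groups~\cite{JMOB} and for $\ell_\infty$ group norms~\cite{MJOB}. On the statistical side, \cite{JAB} gives conditions for the consistent recovery of a true pattern. State evolution~\cite{BMN} describes Lipschitz functions of an estimate, but the number of zeros is not such a function, and it needs a separate argument even for the Lasso~\cite{MM}. For sparse random overlaps, we know of no result that says how many groups are zero, or how many of them screening can find.

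This paper answers both questions for random groups of equal size $k$ and equal weight, with i.i.d.\ inputs and a positive $\ell_1$ parameter. The precise model is in Section~\ref{s:model}. The contributions are as follows. (1) Outside a countable set of $\ell_1$ parameters, we find the limiting fractions of zero features and zero groups, and we show that the zero pattern withstands small adversarial perturbations (Theorem~\ref{t:main}). This also covers least squares with an asymptotically orthonormal design. (2) We give a safe screening rule that finds every group found by the procedure of~\cite{LY} and is asymptotically optimal among safe local rules (Theorem~\ref{t:local}). (3) For Gaussian inputs and large mean degree $d$, most groups become zero when the regularization is of order $1/d$. Local rules need order $d^{-1/(k-1)}$ to certify this, and the procedure of~\cite{LY} needs order at least one. For $k\ge3$ the number of zeros also has a jump of linear size (Theorem~\ref{t:scales}).

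We work with local weak limits and cavity recursions~\cite{AB,AS,MezM}. The closest results of this kind concern load balancing~\cite{AnS}, which is dual to an $\ell_\infty$ penalty on edges, and the $k$-core~\cite{PSW,Rio}. Local convergence gives the \emph{values} of the proximal operator rather easily. The difficulty is to exclude a positive fraction of entries that are nonzero but tend to zero as $p$ grows. We first exclude entries above $2^{-\eta p}$, using a front that travels along the logarithmic scale of magnitudes. We then remove the smaller entries by sprinkling. The first step borrows the ideas of comparison with travelling fronts~\cite{FM} and of trading one perturbation against another~\cite{AG}.

\textbf{Notations:} $\|\cdot\|$ is the Euclidean or operator norm, $x_G$ is the subvector indexed by $G$, $t^+=\max(t,0)$, $s\wedge t=\min(s,t)$, and $\clip(t)=t^+\wedge2$. Vectors and functions are ordered pointwise. We write $U\preceq V$ if $\PP(U\in\mathcal A)\le\PP(V\in\mathcal A)$ for every measurable increasing set $\mathcal A$. ``W.h.p.'' means with probability tending to one as $p\to\infty$.

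\section{The Overlapping Group Lasso with Random Groups}\label{s:model}

Given a family of $k$-element groups $G\subseteq\{1,\dots,p\}$ with $k\ge2$, the proximal operator is
\[
\pi(v)=\arg\min_x\ \tfrac12\|x-v\|^2+\lambda_1\|x\|_1+\lambda\sum_G\|x_G\|.
\]
By~\cite[Lemma 1 and Theorem 1]{LY} and a rescaling, $\pi(v)=\lambda\,\mathrm{sgn}(v)\odot x^*$, where $x^*\ge0$ minimizes
\[
h(x)=\tfrac12\|x-u^+\|^2+\sum_G\|x_G\|,\qquad u_j=\frac{|v_j|-\lambda_1}{\lambda}.
\]
We call the groups together with the data $u$ an \emph{instance}. The instance \emph{induced} on a set $A$ of features keeps the groups contained in $A$. By optimality, there are vectors $Y^G$ supported on $G$ such that
\begin{equation}\label{e:kkt}
x^*+\sum_GY^G=u^+,\qquad\|Y^G\|\le1,\qquad Y^G=\frac{x^*_G}{\|x^*_G\|}\ \text{ if }x_G^*\ne0 .
\end{equation}

The zero pattern is fragile in general. Take as groups the edges of a cycle, and let $u_j=5/4$ for all $j$. Then $x^*=0$, because each edge can supply $1/\sqrt2$ to both of its ends. Now raise one $u_j$ to $3$, which makes $x_j^*>0$. By~\eqref{e:kkt}, both edges at a zero feature must be zero, so no zero feature remains. The fraction of zeros is therefore not continuous under local convergence.

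\medskip\noindent\textbf{The random model.} Fix $k\ge2$ and $d,\lambda_1,\lambda>0$. Each $k$-subset is a group independently with probability $d/\binom{p-1}{k-1}$. The $v_j$ are i.i.d.\ with finite variance and are independent of the groups, and $|v_j|$ has a density that is positive on $(0,\infty)$.

\medskip
The local limit is the \emph{Poisson tree}. Its root has $N\sim\mathrm{Poisson}(d)$ child groups, each with $k-1$ new features, and each new feature is the root of an independent copy. The tree rooted at a group consists of $k$ independent copies. We use the standard law of large numbers for neighborhoods: the fraction of features, or of groups, whose neighborhood of fixed radius has a given property converges in probability to the probability of that property on the corresponding tree.

A \emph{message} is a nonincreasing function $\beta:(0,\infty)\to[0,2]$. Given messages $\beta=(\beta_1,\dots,\beta_{k-1})$ and $y>0$, call a unit vector $(t_0,\dots,t_{k-1})\ge0$ \emph{admissible} if $t_0>0$ and
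\[
t_i\le\beta_i(yt_i/t_0)\quad\text{for every }i\ge1\text{ with }t_i>0 .
\]
Let $\sigma(y;\beta)\in[0,1]$ be the infimum of $t_0$ over admissible vectors. It is nondecreasing in $y$ and nonincreasing in $\beta$. For constant messages it equals
\[
S(\beta)=\sqrt{(1-\beta_1^2-\dots-\beta_{k-1}^2)^+}.
\]
On a rooted tree, a feature with datum $u$ computes its message from those of its children by
\begin{equation}\label{e:rec}
\beta(y)=\clip\Big(u-y-\sum_G\sigma(y;\beta_G)\Big).
\end{equation}
Here $G$ ranges over the child groups, and $\beta_G$ lists the messages of the children in $G$. Let $\Phi_r$ be the message at the root after $r$ steps started from $\Phi_0\equiv2$. These messages decrease to a limit $\Phi$. Define
\[
D^*=\lim_{y\downarrow0}\lim_{r\to\infty}\Phi_r(y),\qquad
D^{\loc}=\lim_{r\to\infty}\lim_{y\downarrow0}\Phi_r(y).
\]
We will see that both satisfy the scalar recursion
\begin{equation}\label{e:scalar}
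D=\clip\Big(u-\sum_GS(D_G)\Big),
\end{equation}
and that they can be very different. On the Poisson tree, with subscripts denoting independent copies, set
\[
\zeta=\PP(D^*=0),\quad
q^*=\PP\Big(\sum_{i=1}^k(D_i^*)^2\le1\Big),\quad
q^{\loc}=\PP\Big(\sum_{i=1}^k(D_i^{\loc})^2\le1\Big).
\]
All three are nondecreasing in $\lambda_1$ and $\lambda$. Call the parameters \emph{regular} if $\zeta$ is left continuous in $\lambda_1$ there. By monotonicity, this excludes only countably many $\lambda_1$ for each $\lambda$, and only countably many points on each ray $\lambda=w\lambda_1$.

We also use the reweighting iteration, known from~\cite{CS,JAB},
\begin{equation}\label{e:iter}
x^{(0)}=u^+,\qquad x_j^{(r+1)}=\frac{u_j^+}{1+\sum_{G\ni j}1/\|x_G^{(r)}\|},
\end{equation}
with the convention $1/0=\infty$. Our main result is the following.

\begin{theorem}\label{t:main}
Consider the random model with regular parameters. For every $\epsilon>0$ there are constants $c,\theta>0$ and $r$ such that w.h.p.\ the following holds for all $v'$ with $\|v'-v\|\le c\sqrt p$:
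\begin{enumerate}
\item The fraction of zero features of $\pi(v')$ is within $\epsilon$ of $\zeta$, and the fraction of zero groups is within $\epsilon$ of $q^*$.
\item The zero set of $\pi(v')$ differs in at most $\epsilon p$ features from the set $\{j:x_j^{(r)}\le\theta\}$ computed from $v$.
\end{enumerate}
\end{theorem}

The vector $v'$ may depend on $v$ and on the groups in any way. This allows us to pass from the proximal operator to a regression problem.

\begin{corollary}
Let $b=A\bar x+z$, where $A$ is deterministic with $\|A^{\rm T}A-I\|\to0$, the $\bar x_j$ are i.i.d.\ with finite variance, $z$ is standard Gaussian, and $\bar x$, $z$ and the random groups are independent. Let $\hat x$ minimize $\frac12\|Ax-b\|^2+\lambda_1\|x\|_1+\lambda\sum_G\|x_G\|$. If the parameters are regular for the input law $\bar x_1+N(0,1)$, then the fraction of zero groups of $\hat x$ converges to $q^*$ in probability.
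\end{corollary}

\begin{proof}
Put $Q=A^{\rm T}A$, $\tilde z=Q^{-1/2}A^{\rm T}z$ and $v=\bar x+\tilde z$. We have $\hat x=\pi(v')$ for $v'=\hat x+A^{\rm T}(b-A\hat x)$, and
$v'-v=(I-Q)(\hat x-\bar x)+(Q^{1/2}-I)\tilde z$.
Since $\|\hat x\|\le\|v'\|$, this gives $\|v'-v\|=o(\sqrt p)$ w.h.p.
\end{proof}

\section{The Proximal Operator and Its Zero Pattern}

\subsection{Basic Properties}

Call a vector $x\ge0$ \emph{feasible at $j$} if
\begin{equation}\label{e:feas}
x_j=0\qquad\text{or}\qquad x_j+\sum_{G\ni j}\frac{x_j}{\|x_G\|}\le u_j .
\end{equation}
Call it a \emph{subsolution} if it is feasible at every feature.

\begin{lemma}\label{l:iter}
On any locally finite instance, $x^{(r)}$ decreases to the largest subsolution $X$. On a finite instance, $X=x^*$ and
$\|x^{(r)}-x^*\|^2\le\frac2r\sum_G\|u_G^+\|$.
In particular, the entries of $x^*$ can only increase when we increase $u$ or pass to an induced instance.
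\end{lemma}

\begin{proof}
The map in~\eqref{e:iter} is monotone, and $x^{(1)}\le x^{(0)}$. A vector is a subsolution exactly when it lies below its image. Hence every subsolution lies below all the iterates, and their limit is a subsolution.

On a finite instance, let $a_G=\|x_G^{(r)}\|$, $a_G'=\|x_G^{(r+1)}\|$ and $Y^G=x_G^{(r+1)}/a_G$, omitting groups with $a_G=0$. Then $\|Y^G\|\le1$ and $x^{(r+1)}=u^+-\sum_GY^G$. Thus $x^{(r+1)}$ minimizes $\frac12\|x-u^+\|^2+\sum_G\langle x,Y^G\rangle$, which is a lower bound for $h$. The resulting duality gap, as in~\cite{LY}, gives
\[
\tfrac12\|x^{(r+1)}-x^*\|^2\le h(x^{(r+1)})-h(x^*)\le\sum_G\Big(a_G'-\frac{a_G'^2}{a_G}\Big)\le\sum_G(a_G-a_G').
\]
The right side telescopes over $r$. So $x^{(r)}\downarrow x^*$, the errors are nonincreasing, and the bound follows.
\end{proof}

\begin{lemma}\label{l:cover}
Consider a finite instance, and let $g(Z)$ be the number of groups contained in $Z$.
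\begin{enumerate}
\item If there are vectors $Y^G$ supported on $G$, for $G\subseteq Z$, with $\|Y^G\|\le1$ and $\sum_{G\subseteq Z}Y_j^G\ge u_j$ for all $j\in Z$, then $x_Z^*=0$.
\item The zero set $Z$ of $x^*$ satisfies $\sum_{j\in Z}u_j^+\le\sqrt k\,g(Z)$, and at most $\|u^+\|_1$ groups are nonzero.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiply~\eqref{e:feas} by $x_j^*$ and sum over $Z$. This gives
$\|x_Z^*\|^2+\sum_{G\subseteq Z}\|x_G^*\|\le\sum_{j\in Z}u_jx_j^*\le\sum_{G\subseteq Z}\|x_G^*\|$,
which proves the first part. For the second, sum the coordinates of~\eqref{e:kkt} over $Z$ and over its complement.
\end{proof}

For a feature $j$ of a finite instance and $y>0$, define
\[
\varphi_j(y)=\max\Big\{u_j-y-\sum_{G\ni j}\frac y{\|x_G\|}:\ x_j=y,\ x\text{ feasible at all }i\ne j\Big\}.
\]
The maximum is over a nonempty compact set. We call $R_j=\clip(\varphi_j)$ the \emph{response} of $j$, and we write $R_j^A$ for the response in the instance induced on $A$.

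\begin{lemma}\label{l:resp}
The following holds.
\begin{enumerate}
\item The function $\varphi_j(y)+y$ is nonincreasing. If $\varphi_j(y)\ge0$ then $x_j^*\ge y$, and if $x_j^*\ge y$ then $\varphi_j(y)\ge x_j^*-y$. Moreover $R_j\le R_j^A$ for $j\in A$.
\item Suppose the instance contains a finite rooted tree $T$, and $A$ meets $T$ only in leaves other than the root. Then the response of the root is at most the output of~\eqref{e:rec} on $T$ with the messages $R_j^A$ at those leaves. Equality holds if the instance is $T$ and $A=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiplying $x$ by a number in $(0,1)$ preserves feasibility and all ratios $x_i/\|x_G\|$. Deleting groups also preserves feasibility. With Lemma~\ref{l:iter}, this proves the first part.

For the second, let $x$ be feasible away from the root. We claim that every other feature $j$ of $T$ with $x_j>0$ satisfies $x_j/\|x_G\|\le\beta_j(x_j)$, where $G$ is its parent group and $\beta_j$ its message. For $j\in A$ this follows from~\eqref{e:feas}, because $x_A$ is a subsolution of the induced instance. For $j\notin A$, induction shows that $x_{G'}/\|x_{G'}\|$ is admissible for each child group $G'$. So $x_j/\|x_{G'}\|\ge\sigma(x_j;\beta_{G'})$, and~\eqref{e:feas} gives the claim. The same estimate at the root gives the inequality. If the instance is $T$, any admissible vectors for the child groups of the root can be realized by combining maximizers from the disjoint subtrees. This gives equality.
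\end{proof}

\subsection{The Recursion on a Tree}

We first show that $\sigma(y;\beta)$ depends, up to a small error, only on the messages at magnitudes comparable to $y$.

\begin{lemma}\label{l:window}
Let $0<\epsilon<1$. If $\beta_i\le\beta_i'+\epsilon$ on $[\epsilon y,y/\epsilon]$ for all $i$, then
$\sigma(y;\beta')\le\sigma(y;\beta)+2\sqrt{k\epsilon}$.
\end{lemma}

\begin{proof}
Let $t$ be admissible for $\beta$. For $i\ge1$, set $t_i'=t_i-\epsilon$ if $t_i\ge2\epsilon$, and $t_i'=0$ otherwise. Choose $t_0'\ge0$ so that $\|t'\|=1$. Since $t_i^2-t_i'^2\le4\epsilon$, we have $t_0\le t_0'\le t_0+2\sqrt{k\epsilon}$. If $t_i'>0$, then $t_i'\ge\epsilon$ and $t_0'^2\ge t_i^2-t_i'^2\ge\epsilon^2$. Hence $yt_i'/t_0'$ lies in $[\epsilon y,y/\epsilon]$ and is smaller than $yt_i/t_0$. Thus $\beta_i'(yt_i'/t_0')\ge\beta_i(yt_i/t_0)-\epsilon\ge t_i'$, and $t'$ is admissible for $\beta'$.
\end{proof}

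In particular,
\begin{equation}\label{e:ends}
\sigma(0+;\beta)=S(\beta(0+)),\qquad\sigma(\infty;\beta)=S(\beta(\infty)).
\end{equation}
The proof with $\beta'=\beta$ also shows that rational ratios $t_i/t_0$ suffice in the infimum, so $\sigma$ is measurable in the messages.

\begin{lemma}\label{l:tree}
On any locally finite rooted tree, $\Phi_r(0+)$ is the result of $r$ steps of~\eqref{e:scalar} started from $2$, and both $D^{\loc}$ and $D^*$ satisfy~\eqref{e:scalar}. At the root $o$, we have $X_o=0$ if and only if $D^*=0$. If the tree is rooted at a group $G$, then $X_G=0$ if and only if $\sum_{i\in G}(D_i^*)^2\le1$.
\end{lemma}

\begin{proof}
The claims about $\Phi_r(0+)$ and $D^{\loc}$ follow from~\eqref{e:ends} and the continuity of $S$. Fix $\epsilon$. For small $y$ and then large $r$, the message $\Phi_r$ of each child is within $\epsilon$ of its $D^*$ at both ends of $[\epsilon y,y/\epsilon]$, and hence throughout. Lemma~\ref{l:window} now gives~\eqref{e:scalar} for $D^*$.

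By Lemma~\ref{l:resp}, $\Phi_r$ is the response of the root in the tree cut at depth $r-1$. The solutions on the cut trees decrease with $r$, dominate $X$, and converge to a subsolution. So they converge to $X$. If $\Phi(y)>0$ we therefore get $X_o\ge y$, and if $X_o>y$ we get $\Phi(y)\ge\clip(X_o-y)>0$.

Now root the tree at $G$. If $X_G\ne0$, put $t=X_G/\|X_G\|$. For each $i$ with $X_i>0$, feasibility gives $\varphi_i(X_i)\ge t_i$ in every cut of the branch at $i$. Hence $D_i^*\ge\clip(t_i+X_i)>t_i$, and $\sum_i(D_i^*)^2>1$. Conversely, suppose this sum exceeds one. Choose a unit vector $t\ge0$ with $t_i<D_i^*$ whenever $t_i>0$. For small $\rho>0$ we have $t_i\le\Phi^i(\rho t_i)$ for these $i$, where $\Phi^i$ is the limiting message of the branch. Every cut tree then has a subsolution with $x_G=\rho t$, so $X_G\ne0$.
\end{proof}

\subsection{Excluding Small Nonzero Entries}

In this subsection we assume only that the data are i.i.d.\ with a density that is positive on $(-\alpha,\infty)$, for some $\alpha>0$. We fix $\delta\in(0,\alpha]$ and compare the data $u$ with $u+\delta$. The first lemma says that this shift pays, in distribution, for an arbitrary error of small probability.

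\begin{lemma}\label{l:gain}
There is $\gamma_0>0$ with the following property. Let $C,C'$ be random bounded nonnegative nondecreasing functions, jointly independent of $u$, such that
\[
\PP(\sup C'\le2d+1)\ge\tfrac12,\qquad\PP(C'\le C+\delta/2)\ge1-\gamma_0 .
\]
Then $\clip(u-C)\preceq\clip(u+\delta-C')$ as random messages.
\end{lemma}

\begin{proof}
Set $\gamma_0=\frac12\min_{0\le\tau\le2d+3}\PP(\tau-\delta<u<\tau-\delta/2)>0$. Let $\mathcal A$ be an increasing set of messages. We may assume that it contains the constant $2$ and not the constant $0$. For a fixed function $C$, the numbers $u$ with $\clip(u-C)\in\mathcal A$ form a half-line with an endpoint $\tau(C)\in[0,\sup C+2]$. The map $\tau$ is monotone and commutes with adding constants. Therefore
\begin{align*}
\PP(\clip(u-C)\in\mathcal A)&\le\gamma_0+\PP(u\ge\tau(C')-\delta/2)\\
&\le\PP(u>\tau(C')-\delta)\le\PP(\clip(u+\delta-C')\in\mathcal A).\qedhere
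\end{align*}
\end{proof}

For the rest of this subsection, $\Phi_r$ and $\Phi$ are computed with the data $u+\delta$, and $b=\Phi(0+)$. For a law $m$ on $[0,2]$, define its excess over $b$ by
\[
e(m)=\int_0^2\big(m((s,2])-\PP(b>s)\big)^+\,ds .
\]
This equals $\EE(D-b)^+$ when $D\sim m$ is coupled monotonically with $b$. It is $1$-Lipschitz for the Wasserstein distance $W_1$.

Dropping the term $-y$ from~\eqref{e:rec} gives the \emph{homogeneous recursion}, which bounds~\eqref{e:rec} from above and commutes with rescaling $y$. Let $\xi_r$ be the result of $r$ steps of it on the Poisson tree, with the unshifted data $u$, started from independent messages
\begin{equation}\label{e:step}
\xi_0(y)=2\ \ (y<1),\qquad\xi_0(y)=D\ \ (y\ge1),\qquad D\sim m .
\end{equation}
The next lemma is the key step. It turns approximate control at one magnitude into better control at half that magnitude.

\begin{lemma}\label{l:front}
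There is $\gamma>0$ such that, uniformly over laws $m$ with $e(m)\le\gamma$, as $r\to\infty$,
\[
e\big(\text{law of }\xi_r(1/2)\big)\to0,\qquad\PP(\xi_r(1/2)>0)\le\PP(b>0)+o(1).
\]
\end{lemma}

\begin{proof}
Choose $\epsilon$, then $y_0\le1\wedge(\delta/8)$, and then $r_0$, so that the following event $\mathcal E$ has probability at least $1-\gamma_0/2$: we have $2N\sqrt{k\epsilon}\le\delta/8$, and every child of the root satisfies
\[
\max\{b,\Phi_{r_0}(y_0)\}\le\Phi(y_0/\epsilon)+\epsilon .
\]
This is possible because $\Phi(y)\uparrow b$ as $y\downarrow0$ and $\Phi_r\downarrow\Phi$. Define
\[
F_r(y)=\Phi_r(y\wedge y_0),\qquad K_r(y)=y+\sum_G\sigma(y;\Phi_{r,G}).
\]
Then $F_{r+1}(y)=\clip(u+\delta-K_r(y\wedge y_0))$. Also $K_r(y_0)\le N+1$, which is at most $2d+1$ with probability at least $1/2$.

\emph{Step 1: for $r\ge r_0$, one homogeneous step applied to $F_r$ gives a message $\preceq F_{r+1}$.}
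Let $C(y)=\sum_G\sigma(y;F_{r,G})$. On $\mathcal E$, each child satisfies $F_r\le\Phi_r+\epsilon$ on $(0,y_0/\epsilon]$. Lemma~\ref{l:window} gives $K_r(y)\le C(y)+\delta/4$ for $y\le y_0$. Since $C$ is nondecreasing, $K_r(y\wedge y_0)\le C(y)+\delta/4$ for all $y$. Now apply Lemma~\ref{l:gain}.

\emph{Step 2: there are $\gamma,\theta>0$ such that $e(m)\le\gamma$ implies $\xi_{r_0+1}\preceq F_{r_0+1}(\theta\,\cdot)$.}
We build both messages on one infinite tree. At each feature $i$ of depth $r_0+1$, couple $D_i\sim m$ monotonically with the value $b_i$ of its subtree, independently over $i$. Let $C(y)=\sum_G\sigma(y;\xi_{r_0,G})$. Since $\xi_0\le2$, Lemma~\ref{l:tree} gives $\xi_{r_0}\le\Phi_{r_0}(0+)$ at each child of the root. Hence
\begin{equation}\label{e:low}
C(y)\ge K_{r_0}(0+)\quad\text{for all }y .
\end{equation}
Let $C^\kappa$ be the function $C$ obtained when each $D_i$ is replaced by $\clip(b_i+\kappa)$. By~\eqref{e:ends}, the limits of the messages at $y=\infty$ follow~\eqref{e:scalar} with the data $u$. The values $b$ follow it with the data $u+\delta$. So $\lim_{\kappa\downarrow0}C^\kappa(\infty)\ge\sum_GS(b_G)$.

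We now choose $\kappa$ and $M$, then $\gamma$, then $\theta$, so that each of the events
\begin{gather*}
C^\kappa(M)\ge\sum_GS(b_G)-\delta/4,\qquad D_i\le b_i+\kappa\ \text{ for all }i,\\
K_{r_0}(\theta M)\le K_{r_0}(0+)+\delta/2
\end{gather*}
fails with probability at most $\gamma_0/6$. For the second event, Markov's inequality bounds this probability by $(d(k-1))^{r_0+1}\gamma/\kappa$. None of the choices depends on $m$.

Suppose that these three events and $\mathcal E$ hold, and put $C'(y)=K_{r_0}(\theta y\wedge y_0)$. For $y\le M$, \eqref{e:low} gives $C'(y)\le C(y)+\delta/2$. For $y\ge M$, Lemma~\ref{l:window} and $\mathcal E$ give
\[
C'(y)\le K_{r_0}(y_0)\le\sum_GS(b_G)+\delta/4\le C(y)+\delta/2 .
\]
Lemma~\ref{l:gain} completes Step 2.

The homogeneous recursion preserves $\preceq$, as one sees by replacing the independent child messages one at a time. It also commutes with rescaling. The two steps therefore give $\xi_r\preceq F_r(\theta\,\cdot)$ for all $r>r_0$. In particular $\xi_r(1/2)\preceq\Phi_r(y_1)$, where $y_1=(\theta/2)\wedge y_0$. Since $\Phi_r(y_1)\downarrow\Phi(y_1)\le b$, the excess tends to zero. Finally, if $\Phi_r(y_1)>0$ for all $r$, then $\Phi_r(y_1/2)\ge y_1/2$ for all $r$, so $b>0$. This proves the second assertion.
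\end{proof}

We next transfer this to finite instances. Let $I_n$ be the random instance induced on $n\le p$ fixed features.

\begin{lemma}\label{l:forward}
For every $\epsilon>0$ there are $\eta,c>0$ such that the following holds for large $p$ and all $n\in[(1-\eta)p,p]$. With probability at least $1-e^{-cp}$, at most $(\PP(b>0)+\epsilon)p$ features of $I_n$ have $x_j^*>2^{-\eta p}$.
\end{lemma}

\begin{proof}
Assume $\epsilon\le1$ and take $\gamma$ from Lemma~\ref{l:front}. Fix $r\ge1$ so that the excess there is at most $\gamma/4$ and the $o(1)$ term is at most $\epsilon/4$. Put $\gamma'=(\gamma/16)\wedge(\epsilon/4)$. By the Dvoretzky--Kiefer--Wolfowitz inequality, we can fix $L$ so that the empirical distribution function of $L$ independent samples from any law is uniformly within $\gamma'$ of the true one with probability at least $0.95$.

\emph{Deleting neighborhoods.} One \emph{round} acts on an instance as follows. Choose $L$ independent uniform roots and explore their neighborhoods breadth first. Processing a feature reveals its datum and its groups. Features of depth less than $r$ are processed, and those of depth $r$ form the boundary. The exploration stops and fails if it sees $\ell$ features, or if the revealed groups do not form $L$ disjoint trees. Delete the processed features. Delete further features, chosen from the exploration alone and avoiding the boundary if it succeeded, so that exactly $\ell$ are deleted. Relabel the remaining induced instance uniformly at random.

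Fix $\ell$ large and then $\rho\le\epsilon/4$ small. We can do this so that, for large $p$ and any $I_{n'}$ with $n'\ge(1-2\rho)p$, the explored trees and the new labels of their boundary are within total variation distance $0.05$ of $L$ independent Poisson trees of depth $r$ with independent uniform boundary labels. Here a failure counts as a discrepancy. We will take $\eta\le\rho$.

Starting from $J_0=I_n$, perform $B=\lfloor\rho p/\ell\rfloor$ rounds, obtaining $J_1,\dots,J_B$. An exploration reveals nothing about the remaining instance. Hence $J_i$ has the law of $I_{n-i\ell}$, and
\begin{equation}\label{e:indep}
\begin{gathered}
\text{the exploration and relabeling in round $i$ are independent}\\
\text{of $J_i$ together with all later rounds.}
\end{gathered}
\end{equation}

\emph{Magnitudes.} Fix $\bar y\ge1$ with $\PP(u>\bar y)\le\gamma/16$. Let $y_s=2^{-s}\bar y$ and $H=\lceil\eta p+\log_2\bar y\rceil$. Let $m_s^i$ be the empirical law of the responses $R_j(y_s)$ in $J_i$. Every $J_i$ has at least $p/2$ features. Except with exponentially small probability, at most $\gamma p/8$ data exceed $\bar y$, and then $e(m_0^i)\le\gamma/2$ for all $i$. For round $i$ define
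\[
s_1=\max\{s\le H:e(m_s^{i-1})\le3\gamma/4\},\quad s_2=\max\{s\le H:e(m_s^i)\le\gamma\},
\]
where $s\ge0$ and $\max\emptyset=0$. On each explored tree, run the homogeneous recursion from~\eqref{e:step}, taking for $D$ the response at $y_{s_2}$ of the boundary feature in $J_i$. Let $\xi^1,\dots,\xi^L$ be the outputs at $y=1/2$. We consider three ways in which a round can be bad.

(a) \emph{The empirical distribution function of the responses of the $L$ roots at $y_{s_1+1}$ in $J_{i-1}$ is not within $\gamma'$ of that of $m_{s_1+1}^{i-1}$.} Given $J_{i-1}$ and all earlier rounds, this has probability at most $0.05$.

(b) \emph{The exploration fails, or the empirical distribution function of $\xi^1,\dots,\xi^L$ is not within $\gamma'$ of that of $\xi_r(1/2)$ for $m=m_{s_2}^i$.} Given $J_i$ and all later rounds, this has probability at most $0.1$, by~\eqref{e:indep}.

(c) \emph{$W_1(m_s^{i-1},m_s^i)>\gamma/4$ for some $s\le H$.}

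We count forwards in time for (a) and backwards for (b). Each count is dominated by a $\mathrm{Binomial}(B,0.1)$ variable, so it is at most $B/4$ except with exponentially small probability. For (c), recall that the response of a surviving feature can only increase. Its increments at a given $y_s$ sum to at most $2$, so the sum of all increments over rounds, features and $s\le H$ is at most $2p(H+1)$. For large $p$, a round of type (c) contributes at least $\gamma p/16$ to this sum. There are thus at most $32(H+1)/\gamma$ such rounds, which is less than $B/4$ if $\eta$ is small.

\emph{A good round.} Except with exponentially small probability, some round $i$ is not bad. In that round $s_1\le s_2$ and $e(m_{s_2}^i)\le\gamma$. After rescaling by $y_{s_2}$, each boundary response lies below the corresponding message~\eqref{e:step}. Lemma~\ref{l:resp} therefore gives, for the $l$-th root $o$ in $J_{i-1}$,
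\[
R_o(y_{s_1+1})\le R_o(y_{s_2}/2)\le\xi^l .
\]
Since (a) and (b) do not occur,
\begin{equation}\label{e:good}
m_{s_1+1}^{i-1}((t,2])\le\PP(\xi_r(1/2)>t)+2\gamma'\qquad\text{for all }t\ge0 .
\end{equation}
Hence $e(m_{s_1+1}^{i-1})\le\gamma/4+4\gamma'\le\gamma/2$. By the definition of $s_1$, this forces $s_1=H$. Taking $t=0$ in~\eqref{e:good}, the fraction of features of $J_{i-1}$ with a positive response at $y_{H+1}$ is at most $\PP(b>0)+3\epsilon/4$. By Lemma~\ref{l:resp}, every feature with $x_j^*>2^{-\eta p}$ in $I_n$ is either one of these or one of the at most $\epsilon p/4$ deleted features.
\end{proof}

It remains to treat the exponentially small entries. There are linearly many dyadic magnitudes above them, so many of these magnitudes are occupied by only a few features. A small random perturbation can empty one of them.

\begin{lemma}\label{l:band}
For every $\eta>0$ there is $c>0$ such that the following holds for large $p$ and all $n\le p$. The instances $I_n$ with data laws $u$ and $u+\delta$ can be coupled so that, with probability at least $1-e^{-cp}$, every feature whose value is at most $2^{-\eta p}$ in the second is zero in the first.
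\end{lemma}

\begin{proof}
Let $x$ be the solution for the data $u+\delta$, with vectors $Y^G$ as in~\eqref{e:kkt}. Let $d_j$ be the number of groups containing $j$, and $K_j=1+4d_j/\delta$. For each integer $s$ with $2^{-\eta p}\le2^{-s}\le1\wedge(\delta/4)$, put
\[
Z_s=\{j:x_j\le2^{-s}\},\qquad B_s=\{j\in Z_s:x_j>2^{-s}/K_j\}.
\]
If $j\in Z_s\setminus B_s$ and $G\not\subseteq Z_s$, then $Y_j^G\le1/K_j$. Thus~\eqref{e:kkt} gives
\begin{equation}\label{e:band}
\sum_{G\subseteq Z_s}|Y_j^G|\ge u_j+\delta/2\qquad(j\in Z_s\setminus B_s).
\end{equation}

Except with exponentially small probability, $\sum_jd_j\le2dp$. Feature $j$ belongs to at most $1+\log_2K_j$ of the sets $B_s$, with consecutive indices, and this bound is $o(d_j)$ for large $d_j$. So there are constants $W$ and $\Delta$ such that at most $\eta p/4$ indices have $|B_s|>W$, and at most $\eta p/4$ have a feature of degree above $\Delta$ in $B_s$. From the other indices we can select linearly many whose sets $B_s$ are pairwise disjoint. By~\eqref{e:kkt}, the features in these sets have $u_j\le\Delta+1$.

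Mark each feature independently with probability
\[
\kappa=\min_{0\le t\le\Delta+1+\delta}\PP(t-\delta/2<u\le t)>0 .
\]
Set $u_j'=0$ if $j$ is marked and $u_j\le\Delta+1$, and $u_j'=u_j+\delta/2$ otherwise. Each selected set is entirely marked with probability at least $\kappa^W$, independently. So one of them is entirely marked, except with exponentially small probability. For that index $s$, \eqref{e:band} and Lemma~\ref{l:cover} show that the solution for $u'$ vanishes on $Z_s$.

The choice of $\kappa$ gives $\PP(u_j'>t)\ge\PP(u_j>t)$ for all $t\ge0$. The $u_j'$ are i.i.d.\ and independent of the groups, so we can couple data of law $u$ whose positive parts lie below those of $u'$. Lemma~\ref{l:iter} finishes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:main}:}
Here $\alpha=\lambda_1/\lambda$. Fix $\epsilon>0$. By regularity there is $\delta\le\alpha/3$ such that $\PP(D^*>0)\le1-\zeta+\epsilon$ for the data $u+3\delta$. Apply Lemma~\ref{l:forward} to the data $u+2\delta$, and Lemma~\ref{l:band} to the data $u+\delta$. We obtain $\eta,c_1>0$ such that, for each fixed set $E$ of at most $\eta p$ features, the instance with data $u+\delta$ induced on the complement of $E$ has at most $(1-\zeta+2\epsilon)p$ nonzero features, with probability at least $1-e^{-c_1p}$. Choose $\eta'\le\eta\wedge\epsilon$ so small that there are at most $e^{c_1p/2}$ sets of size at most $\eta'p$. Then w.h.p.\ the bound holds for all of them.

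Let $\|v'-v\|\le c\sqrt p$ and $x'=|\pi(v')|/\lambda$. If $c$ is small, the set $E=\{j:|v_j'-v_j|>\delta\lambda\}$ has at most $\eta'p$ elements. Outside $E$, the data of $v'$ are at most $u+\delta$. Lemma~\ref{l:iter} gives
\begin{equation}\label{e:upper}
|\operatorname{supp}x'|\le(1-\zeta+3\epsilon)p .
\end{equation}

Next choose $\theta$ small and then $r$ large. Since $x^{(r)}\downarrow X$, we can arrange that the events $\{x_o^{(r)}\le\theta\}$ and $\{X_o=0\}$ differ with probability at most $\epsilon$ on the Poisson tree. We arrange the same for $\{\max_{j\in G}x_j^{(r)}\le\theta\}$ and $\{X_G=0\}$ on the tree rooted at a group. Let $P=\{j:x_j^{(r)}>\theta\}$. By Lemma~\ref{l:tree} and the law of large numbers for neighborhoods, w.h.p.\ $|P|/p$ is within $2\epsilon$ of $1-\zeta$, and the fraction of groups disjoint from $P$ is within $2\epsilon$ of $q^*$.

W.h.p.\ $\sum_jd_j^2$ and $\|u\|^2$ are $O(p)$, and hence so is $\sum_G\|u_G^+\|$. Lemma~\ref{l:iter} and the nonexpansiveness of $\pi$ give $\|x^{(r)}-x'\|^2\le\epsilon\theta^2p$ if $r$ is large and $c$ is small. So all but $\epsilon p$ features of $P$ belong to $\operatorname{supp}x'$. With~\eqref{e:upper}, this shows that $P$ and $\operatorname{supp}x'$ differ in at most $7\epsilon p$ features. By the Cauchy--Schwarz inequality, these features meet $O(\sqrt\epsilon\,p)$ groups. Since $\epsilon$ was arbitrary, both assertions follow. \hfill$\Box$

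\section{Identifying the Zero Groups}

Theorem~\ref{t:main} shows that a bounded number of passes can \emph{guess} almost the whole zero pattern. Screening requires more, since a discarded group must be provably zero. A \emph{rule of radius $r$} decides whether to declare $G$ zero from the instance induced on the features within distance $r$ of $G$. It is \emph{safe} if it never declares a nonzero group, on any finite instance.

\subsection{An Optimal Local Rule}

The procedure of~\cite{LY} repeatedly finds a group with $\|u_G^+\|\le1$ and sets $u_G$ to zero. It thus asks a single group to cover all of $u_j$. In Algorithm~\ref{a:budget}, the groups containing a feature pool their unused budgets instead. Each round takes time linear in the size of the instance.

\begin{algorithm}[ht]
\caption{Budget Passing}\label{a:budget}
\begin{algorithmic}[1]
\REQUIRE groups, data $u$, number of rounds $r$
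\STATE Set $D_{j\to G}=2$ for all $j\in G$.
\FOR{$r$ rounds}
\STATE For all $j\in G$, set $S_{G\to j}=S\big((D_{i\to G})_{i\in G\setminus\{j\}}\big)$.
\STATE For all $j\in G$, set $D_{j\to G}=\clip\big(u_j-\sum_{G'\ni j,\,G'\ne G}S_{G'\to j}\big)$.
\ENDFOR
\STATE Declare $G$ zero if $\sum_{j\in G}D_{j\to G}^2\le1$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:local}
Algorithm~\ref{a:budget} is safe, and with enough rounds it declares every group found by the procedure of~\cite{LY}. In the random model, the fraction of groups that it declares after $r$ rounds converges in probability to a number $q_r$, and $q_r\uparrow q^{\loc}$. Every safe rule of fixed radius $r$ declares a fraction at most $q_{r+1}+o(1)$ w.h.p.
\end{theorem}

\begin{proof}
We show by induction that $x_j^*>0$ implies $Y_j^G<D_{j\to G}$ for all $G\ni j$. This is clear at the start. If it holds before a round, then for each $G'\ni j$ the unit vector $Y^{G'}$ satisfies $Y_j^{G'}\ge S_{G'\to j}$. By~\eqref{e:kkt}, $Y_j^G<u_j-\sum_{G'\ne G}S_{G'\to j}$, which completes the induction. So every nonzero group has $\sum_{j\in G}D_{j\to G}^2>1$, and the rule is safe.

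The values $D_{j\to G}$ decrease from round to round. We claim that if the procedure of~\cite{LY} first removes $j$ through the group $G$, then eventually $S_{G\to j}\ge u_j^+$, and hence $D_{j\to G'}=0$ for all $G'\ne G$. Consider the groups in their order of removal. By induction, the members of $G$ that were removed earlier eventually send $0$ to $G$. Each other member sends at most $u_j^+$,, and the squares of these numbers sum to at most one. This proves the claim and shows that $G$ is declared.

By Lemma~\ref{l:tree} and the law of large numbers for neighborhoods, the declared fraction converges to $q_r=\PP(\sum_{i=1}^k\Phi_r^i(0+)^2\le1)$. By~\eqref{e:scalar}, $D^{\loc}$ has atoms only at $0$ and $2$. So $\sum_i(D_i^{\loc})^2\ne1$ almost surely, and $q_r\uparrow q^{\loc}$.

Finally, suppose that the neighborhood of $G$ of radius $r+1$ is a tree, as it is for almost all groups. A safe rule of radius $r$ can declare $G$ only if $G$ is zero in the instance formed by its neighborhood of radius $r$ alone. By Lemma~\ref{l:tree}, this is exactly the test made by Algorithm~\ref{a:budget} after $r+1$ rounds.
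\end{proof}

\subsection{Thresholds for Large Overlap}

We conclude by comparing the three fractions: the zero groups, those that can be certified locally, and those found by peeling. We use the weights and parameters of the experiments in~\cite{LY}.

\begin{theorem}\label{t:scales}
In the random model, let $v_j\sim N(0,1)$, $\lambda_1=t$ and $\lambda=t\sqrt k$.
\begin{enumerate}
\item The procedure of~\cite{LY}, run to completion, finds a fraction at most $(2\lambda)^k+o(1)$ of the groups w.h.p. As $d\to\infty$ and $t\to0$ with $k$ fixed,
\[
q^*\to\begin{cases}0&\text{if }td\to0,\\1&\text{if }td\to\infty,\end{cases}
\qquad
q^{\loc}\to\begin{cases}0&\text{if }t^{k-1}d\to0,\\1&\text{if }t^{k-1}d\to\infty.\end{cases}
\]
\item Let $k\ge3$, let $c_k=(16\sqrt k)^{-1/(k-2)}$, and let $d$ be large enough in terms of $k$. Then w.h.p.\ there is a value $t_c\le2\sqrt k/d$ such that $\pi(v)$ has at most $5k^{3/4}d^{-1/2}p$ zero features for every $t<t_c$, and at least $c_kp$ zero features for every $t>t_c$.
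\end{enumerate}
\end{theorem}

\begin{proof}
Write $F(s)=\PP(|v_1|\le s)$, so that $(s\wedge1)/2\le F(s)\le s$. Every feature removed by the procedure of~\cite{LY} has $u_j\le1$, and so $|v_j|\le2\lambda$. This gives the first bound.

Suppose that the inputs to~\eqref{e:scalar} are at most $1$ with probability $z$. The number of child groups with $S>0$ has mean at most $dz^{k-1}$. Hence the output is at most $1$ with probability at most
\begin{equation}\label{e:z}
2\lambda+\lambda dz^{k-1}.
\end{equation}
Applied to $D^*$, this gives $q^*\le(2\lambda+\lambda d)^k$. If $d(3\lambda)^{k-1}\le1$, then induction in~\eqref{e:z} from $z=0$ gives $z\le3\lambda$ in every round, so $q^{\loc}\le(3\lambda)^k$. On the other hand, Lemma~\ref{l:cover} and Theorem~\ref{t:main} give $1-q^*\le k/(d\lambda)$ at regular parameters, and hence everywhere by monotonicity.

Now let $z=\PP(D^{\loc}=0)$, and suppose that $R=d(t/2)^{k-1}\to\infty$. We have $z\ge F(t)\ge t/2$. The number of child groups with $S=1$ is Poisson with mean $\mu=dz^{k-1}\ge R$, so it exceeds $\mu/2$ with probability $1-o(1)$. Since $\lambda\mu/2\ge Rz$, we get $z\ge(1-o(1))F(Rz)$. This is impossible if $Rz\le1$. So $z\ge1/3$ eventually, and then the same inequality gives $z\to1$. Since $q^{\loc}\ge z^k$, the first part is proved.

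For the second part, let $|Z|=zp$. The count $g(Z)$ is binomial with mean at most $dpz^k/k$, so $\EE\,2^{g(Z)}\le\exp(dpz^k/k)$. By Markov's inequality, a union bound and the law of large numbers, w.h.p.\ all sets $Z$ satisfy
\begin{equation}\label{e:sets}
g(Z)\le\Big(\frac{2d}kz^k+2\Big)p,\qquad\sum_{j\in Z}|v_j|\ge\Big(\frac{z^2}2-o(1)\Big)p .
\end{equation}
Let $Z$ be the zero set at any $t\le t_1=2\sqrt k/d$. Lemma~\ref{l:cover} gives $\sum_{j\in Z}|v_j|\le tp+\lambda\sqrt k\,g(Z)$, and hence
\[
z^2/2\le4\sqrt k\,z^k+5k^{3/2}/d+o(1).
\]
If $z\le c_k$, the first term on the right is at most $z^2/4$, so $z\le5k^{3/4}d^{-1/2}$. Thus $z$ never lies between these two values. For sufficiently small $t>0$ the zero set is empty. At $t_1$, Lemma~\ref{l:cover} and $\EE|v_1|<1$ give $g(Z)\ge dp/(2k)$ w.h.p. For large $d$, \eqref{e:sets} then excludes the smaller range of $z$. The zero set grows with $t$ by Lemma~\ref{l:iter}, so it passes from one range to the other at a single value $t_c$.
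\end{proof}

For $k\ge3$ and $1/d\ll t\ll d^{-1/(k-1)}$, almost every group is therefore zero, while every safe rule of bounded radius misses almost all of them.

\section{Conclusion}

On sparse random hypergraphs, the zero groups of the proximal operator and the groups that can be screened locally are described by the two iterated limits of one recursion. Where the limits agree and the parameters are regular, budget passing identifies almost all zero groups in linear time. Where $q^{\loc}<q^*$, the missing groups can be guessed locally but cannot be certified locally. Our proof uses $\lambda_1>0$, and it does not determine the limit at the exceptional parameter values. For regression, it covers only asymptotically orthonormal designs. Since Theorem~\ref{t:main} tolerates any input error of norm $o(\sqrt p)$, a natural next step is to combine it with state evolution for Gaussian designs with proportionally many samples and features.

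\end{document}
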